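# OPTIMAL RUN ORDERS FOR UNIFORM ESTIMATION OF A REGRESSION FUNCTION UNDER SERIALLY CORRELATED GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

Key Words: nonparametric regression; correlated errors; run order; randomization; exact minimax constant.

## ABSTRACT

When design points are visited in increasing order, prewhitening serially correlated errors brings no first order gain to local polynomial regression. Here the design and the order of the runs are optimized together with the estimator. For stationary Gaussian errors with a continuous positive spectrum $s$, and a Hölder class of any known smoothness $\beta$, the exact asymptotic minimax uniform risk over all non-sequential designs is obtained. It is attained by a permutation of an equispaced grid, and equals the risk for white noise with a variance between $\min s$ and $(2\pi^2/9)\min s$.

A random order is asymptotically optimal if and only if either the errors are uncorrelated, or $\beta\le1$ and all their partial correlations are nonnegative. For $\beta>1/2$, the increasing order is asymptotically optimal if and only if $s$ is smallest at frequency zero. A two-stage procedure attains the optimal error, in probability, without knowing $s$.

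## 1. INTRODUCTION AND DEFINITIONS

Suppose that an experimenter makes $n$ measurements, one after another,

$$Y_t=m(x_t)+\varepsilon_t,\qquad 1\le t\le n. \tag{1.1}$$

The error belongs to the time $t$ of the run and not to the point $x_t$, as when a drifting instrument scans a curve. The errors are centered and stationary, with spectrum $s$:

$$\operatorname{Cov}(\varepsilon_0,\varepsilon_k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}s(\omega)\,d\omega .$$

Let $c=1/s$, with Fourier coefficients $c_k$. Then $1/c_0$ is the harmonic mean of $s$. For $k\ne0$, $-c_k/c_0$ is the partial correlation of $\varepsilon_0$ and $\varepsilon_k$ given all the other errors.

Francisco-Fernández, Vilar-Fernández and Vilar-Fernández (1) studied (1.1) with increasing design points. They gave uniform almost sure rates for the local polynomial estimator and, under AR(1) errors, for a prewhitened version of it. The two rates coincide, and so do the two limit distributions (2). This leaves open how much can be gained from the correlation. The present paper answers that question when the experimenter may choose where, and in which order, to measure.

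Fix $\beta,L>0$. Let $p$ be the largest integer smaller than $\beta$, $\gamma=\beta-p$ and $\tau=\beta/(2\beta+1)$. The class $H(\beta,L)$ consists of the functions on $\mathbb R$ with $|m^{(p)}(x)-m^{(p)}(y)|\le L|x-y|^\gamma$. A *design* is any vector $\mathbf x\in\mathbb R^n$, deterministic or random, that is independent of the errors. Its minimax risk on $A=[0,1]$ is

$$\mathcal R_n(\mathbf x)=\inf_{\hat m}\ \sup_{m\in H(\beta,L)}E\|\hat m-m\|_A,\qquad \|f\|_A=\sup_A|f|.$$

An *order* is a design obtained by permuting the grid

$$\xi_t=-\eta+t\Delta,\qquad \Delta=(1+2\eta)/n,\qquad \eta=1/\ln n,\qquad 1\le t\le n.$$

The margin $\eta$ serves only to remove boundary effects. The *increasing order* is $x_t=\xi_t$, and the *random order* uses a uniformly distributed permutation.

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\mathcal H=H(\beta,1)\cap L^2(\mathbb R)$. For a functional $F$, let

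$$D(F)=\sup\{g(0):g\in\mathcal H,\ F(g)\le1\},\qquad D_\beta=D(\|\cdot\|^2).$$

Define $\kappa$, $h$ and $r$, all depending on $n$, by

$$\kappa^2=\frac{2\ln n}{2\beta+1},\qquad r=Lh^\beta,\qquad nhr^2=\kappa^2 .$$

Thus $r\asymp(\ln n/n)^\tau$ and $\kappa^2\sim2\ln(1/h)$. For Gaussian white noise of variance $v$, the minimax risk is asymptotic to

$$\psi_n(v)=D_\beta\,v^\tau r,$$

by the theorems of Korostelev (3) and Donoho (4); see also (5). A sequence of designs has *effective variance* $v$ if $\mathcal R_n(\mathbf x)\sim\psi_n(v)$. Ratios of effective variances are limiting ratios of the sample sizes needed for equal accuracy.

The best effective variance is expressed through the following functional. For $g\in L^2$ and a *pattern* $z\in\mathbb R^N$, put $R_g(d)=\int g(u)g(u+d)\,du$ and

$$Q_z(g)=\frac1N\sum_{t,t'=1}^Nc_{t-t'}R_g(z_t-z_{t'}),\qquad \Gamma(g)=\sup_{N\ge1}\ \sup_{z\in\mathbb R^N}Q_z(g). \tag{1.2}$$

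Up to end effects, $Q_z(g)$ is the information per run about the height of a bump of shape $g$, integrated over the position of the bump. Finally, define $v_*$ by

$$D_\beta\,v_*^\tau=D(\Gamma). \tag{1.3}$$

Several lines of earlier work are related to this problem. Uniform rates for the increasing order have recently been extended to nonstationary errors (6). With randomly drawn regressors, prewhitening does reduce the variance (7), and the contrast between fixed and random designs is reviewed in (8). Run orders under serial correlation are a classical subject for finitely many parameters; see Williams (9), Kiefer and Wynn (10), and (11). Moving a signal to a quiet frequency by switching goes back at least to Dicke (12).

Designs for nonparametric regression have been optimized for independent errors (13). They have also been optimized for errors indexed by the design point (14), in the tradition of Sacks and Ylvisaker (15). The order of the runs plays no part in either setting. To my knowledge, the minimax constant over run orders has not been determined before, nor have the cases in which randomization attains it.

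Section 2 shows that $v_*$ is the smallest effective variance. Section 3 evaluates it, decides when the two usual orders attain it, and treats an unknown spectrum. Section 4 contains the proofs.

## 2. MINIMAX RISK OF THE BEST DESIGN

The following assumptions are used.

**A.1.** The spectrum $s$ is continuous and strictly positive.

**A.2.** The errors are Gaussian.

**A.2′.** $\varepsilon_t=\sum_kb_ke_{t-k}$, where $\sum|b_k|<\infty$ and the $e_t$ are independent and identically distributed, with mean zero, variance one and a finite exponential moment of $|e_t|$.

Assumption A.1 covers all stationary invertible ARMA processes and excludes long memory. Lower bounds require A.2. The upper bounds of this section hold under either A.2 or A.2′. The constants $\beta$ and $L$ are known throughout, and $s$ is known except in Theorem 4.

The estimator begins with prewhitening. A *filter* is a real polynomial $a(\zeta)=\sum_{k=0}^qa_k\zeta^k$ with $a_0>0$ and no zero in the closed unit disc. Put $s_a(\omega)=|a(e^{i\omega})|^{-2}$. Call $a$ a $\delta$-*filter* if

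$$(1-\delta)c\le1/s_a\le c.$$

Such filters exist for every $0<\delta<1$, by the Weierstrass and Fejér–Riesz theorems.

Let $P$ be the lower triangular matrix that whitens $n$ consecutive values of the autoregression with spectrum $s_a$. Its first $q$ rows are fixed, and $(Py)_t=\sum_ka_ky_{t-k}$ for $t>q$. For $q=1$ this is, up to scale, the matrix used in (1). Since $s\le s_a$, we have $\operatorname{Cov}(P\varepsilon)\le I$.

Write $\mathbf m=(m(x_t))_{t\le n}$, let $|\cdot|$ be the Euclidean norm, and define

$$\Omega_u=\sup\{m(u):m\in H(\beta,L),\ |P\mathbf m|\le\kappa\},\qquad \Omega(\mathbf x)=\sup_{0\le u\le1+\eta/2}\Omega_u .$$

**PROPOSITION 1.** Assume A.1 and either A.2 or A.2′, and fix a $\delta$-filter. For every deterministic order $\mathbf x$ there is a linear estimator such that, uniformly in $\mathbf x$,

$$\sup_{m\in H(\beta,L)}E\|\hat m-m\|_A\le(1+o(1))\,\Omega(\mathbf x)+o(r).$$

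The lower bound applies to arbitrary designs.

**PROPOSITION 2.** Assume A.1 and A.2. Let $g\in\mathcal H$ have compact support and let $0<\delta<1$. If a sequence of designs satisfies $\Pr(Q_{\mathbf x/h}(g)\le1-\delta)\to1$, then $\liminf\mathcal R_n(\mathbf x)/r\ge g(0)$.

The two bounds are matched by the following orders. Given $z\in\mathbb R^N$, consider for each $i\le N$ the grid points $\xi_{bN+i}$, $b\ge0$, and rotate this list cyclically by $\lfloor hz_i/(N\Delta)\rfloor$ places. The result is the *dithered order* with pattern $z$. Except within $O(h)$ of the ends of the grid, it satisfies

$$x_{bN+i}=\xi_{bN}+hz_i+O(1/n). \tag{2.1}$$

It is a slow sweep with a fast periodic displacement on the scale of the bandwidth.

**THEOREM 1.** Assume A.1.

(a) Under A.2, $\inf_{\mathbf x}\mathcal R_n(\mathbf x)\sim\psi_n(v_*)$, where the infimum is over all designs.

(b) Under A.2 or A.2′, there are deterministic dithered orders, with patterns depending on $n$, and linear estimators such that

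$$\sup_{m\in H(\beta,L)}E\|\hat m-m\|_A\le(1+o(1))\,\psi_n(v_*).$$

For every $m\in H(\beta,L)$, these estimators satisfy $\|\hat m-m\|_A=O((\ln n/n)^\tau)$ almost surely.

The same arguments give the two benchmarks, whose values are those suggested by pointwise variance calculations.

**PROPOSITION 3.** Under A.1 and A.2, the increasing order has effective variance $s(0)$ and the random order has effective variance $1/c_0$.

So, in the increasing order, no estimator can use more of the correlation structure, to first order, than the single number $s(0)$. The absence of a gain in (1) and (2) reflects a limitation of the design.

## 3. COMPARISON OF RUN ORDERS

Up to a universal factor, the best design is governed by the quietest frequency of the noise.

**THEOREM 2.** Under A.1, for every $\beta>0$,

$$\min s\ \le\ v_*\ \le\ \frac{2\pi^2}{9}\,\min s .$$

Here $2\pi^2/9<2.2$, and Corollary 2 shows that no constant smaller than $2$ would do.

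Call an order *optimal* if its effective variance is $v_*$. Optimality depends on the function $\varphi\in\mathcal H$ that attains $D_\beta$. This function is unique and even. For $\beta\le1$ it is a dilation of $(1-|u|^\beta)_+$. For every $\beta$ it has compact support, by a theorem of Leonov (16, 17), also recalled in (5, Section 3.2). No other result on $\varphi$ will be borrowed.

**PROPOSITION 4.** The function $R_\varphi$ is nonnegative if and only if $\beta\le1$.

The difficult range is $1<\beta\le2$, where vanishing moments give no information. The proof shows that $\varphi$ oscillates self-similarly at the ends of its support. For $\beta=2$ this is the phenomenon found by Fuller (18). For $\beta<2$ the proof uses the non-crossing property of optimal transport with a concave cost, an idea taken from McCann (19).

**THEOREM 3.** Assume A.1 and A.2.

(a) The random order is optimal if and only if $s$ is constant, or $\beta\le1$ and $c_k\le0$ for all $k\neq0$.

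(b) If $s(0)=\min s$, the increasing order is optimal. For $\beta>1/2$ the converse also holds.

In particular, for $\beta>1$, randomization is strictly suboptimal under every nonzero serial correlation allowed by A.1. The model of (1) is settled as follows.

**COROLLARY 1.** Let the errors be Gaussian AR(1), with coefficient $|\rho|<1$ and innovation variance $\sigma^2$. Then

$$\sigma^2\Gamma(g)=(1+\rho^2)\|g\|^2+2\sup_d\{-\rho R_g(d)\},$$

and there are three cases.

(i) If $\rho\le0$, then $v_*=\sigma^2/(1-\rho)^2$ and the increasing order is optimal.

(ii) If $\rho>0$ and $\beta\le1$, then $v_*=\sigma^2/(1+\rho^2)$ and the random order is optimal.

(iii) If $\rho>0$ and $\beta>1$, then $\sigma^2/(1+\rho)^2\le v_*<\sigma^2/(1+\rho^2)$ and neither order is optimal.

For $\rho=0.9$, the increasing order needs asymptotically at least 181 times as many observations as the best one. The loss from randomization can also be arbitrarily large, as the next example shows.

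**COROLLARY 2.** Let $\varepsilon_t=e_t+\theta e_{t-1}$, with independent standard normal $e_t$ and $0<\theta<1$, and let $\beta\le1$. The effective variances of the increasing, random and best orders are, respectively,

$$(1+\theta)^2,\qquad 1-\theta^2,\qquad \frac{(1-\theta^2)^2}{1+\theta^2}.$$

For $\theta=0.9$ these are $3.61$, $0.19$ and about $0.020$. As $\theta\uparrow1$, $v_*/\min s\to2$.

Like the prewhitened estimator of (1), the procedure has a feasible version.

**THEOREM 4.** There is a two-stage procedure, depending only on $n$, $\beta$ and $L$, such that for all errors satisfying A.1 and A.2 and every $\delta>0$,

$$\sup_{m\in H(\beta,L)}\Pr\big(\|\hat m-m\|_A>(1+\delta)\psi_n(v_*)\big)\to0 .$$

Theorem 4 matches the best non-sequential design for known $s$. No lower bound over sequential designs is claimed. For general $s$, the patterns in Theorems 1 and 4 come from a compactness argument and are not given in closed form.

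## 4. PROOFS

The letter $C$ denotes constants independent of $n$, $m$ and the design. Let $T_N(f)$ be the $N\times N$ Toeplitz matrix of the Fourier coefficients of $f$. With $\mathbf g_u=(g(u+z_t))_{t\le N}$,

$$Q_z(g)=\frac1N\int\mathbf g_u^{\top}T_N(c)\,\mathbf g_u\,du. \tag{4.1}$$

Hence $\|g\|^2/\max s\le Q_z(g)\le\|g\|^2/\min s$, and $\Gamma^{1/2}$ is a norm equivalent to $\|\cdot\|$. By Fatou's lemma, $Q_z$ and $\Gamma$ are lower semicontinuous under pointwise convergence.

Since $R_g(d)\to0$ as $|d|\to\infty$, concatenating widely separated translates of a pattern changes $Q_z(g)$ arbitrarily little. The supremum in (1.2) may therefore be restricted to arbitrarily long patterns.

The *dilation* $g\mapsto b^\beta g(\cdot/b)$ preserves $\mathcal H$ and multiplies both $\Gamma(g)$ and $\|g\|^2$ by $b^{2\beta+1}$. Thus

$$D(\Gamma)=\sup_{0\ne g\in\mathcal H}\frac{g(0)}{\Gamma(g)^\tau},\qquad D(\|\cdot\|^2/v)=D_\beta v^\tau. \tag{4.2}$$

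**LEMMA 1.** (a) Let $m\in H(\beta,L)$ and let $I$ be a bounded interval. Let $\nu_I^2$ be the average of $m^2$, either over $I$ or over the grid points in $I$. In the second case, suppose that $I\subset[\xi_1,\xi_n]$ and that $|I|/\Delta$ exceeds a constant depending on $\beta$. Then, with $C=C(\beta)$,

$$\sup_I|m^{(k)}|\le C|I|^{-k}(\nu_I+L|I|^\beta),\qquad 0\le k\le p.$$

(b) Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. If $f\in H(\beta,1)$ and $f^{(p)}$ is bounded, then $f\chi(\cdot/R)\in H(\beta,1+O(R^{-\gamma}))$ as $R\to\infty$.

*Proof.* (a) On $I$, the $k$th derivatives of $m$ and of its Taylor polynomial differ by at most $L|I|^{\beta-k}$. For polynomials of degree at most $p$ on a unit interval, the coefficient norm, the $L^2$ norm and the root mean square over a fine equispaced grid are uniformly equivalent.

(b) Apply Leibniz's rule. On the support of the cutoff, $f^{(k)}=O(R^{p-k})$. Each term with $k<p$ is $O(1)$ and has derivative $O(1/R)$, so its $\gamma$-Hölder constant is $O(R^{-\gamma})$. The term $f^{(p)}\chi(\cdot/R)$ has Hölder constant $1+O(R^{-\gamma})$. ∎

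The lemma has three consequences.

First, $L^2$-bounded balls of $\mathcal H$ are compact under locally uniform convergence. So $D(\Gamma)$ and $D_\beta$ are attained. The constraint in $D_\beta$ is active, by dilation, and strict convexity of the norm then shows that $\varphi$ is unique, hence even.

Second, for $F=\Gamma$ or $F=\|\cdot\|^2/v$,

$$D(F)=\sup\{g(0):g\in\mathcal H\text{ has compact support},\ F(g)<1\}. \tag{4.3}$$

Third, $P^\top P=T_n(s_a)^{-1}$. So, for any order and any $m\in H(\beta,L)$ with $|P\mathbf m|\le\kappa$,

$$\sum_tm(\xi_t)^2\le\kappa^2\max s_a,\qquad \sup_{[\xi_1,\xi_n]}|m^{(k)}|\le Crh^{-k}\quad(k\le p). \tag{4.4}$$

In particular, $\Omega(\mathbf x)\le Cr$.

### PROOF OF PROPOSITION 1.

The weights come from the duality between linear estimation and optimal recovery, as in (4) and (20).

Fix $u\in[0,1+\eta/2]$. The convex symmetric set $\{(P\mathbf m,m(u)):m\in H(\beta,L)\}$ is disjoint from the open convex set $\{(y,\lambda):|y|<\kappa,\ \lambda>\Omega_u\}$. A separating hyperplane cannot be vertical, because the first set contains the origin. Hence there is $w\in\mathbb R^n$ with

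$$\sup_m|m(u)-w^\top P\mathbf m|+\kappa|w|\le\Omega_u. \tag{4.5}$$

Put $\tilde m(u)=w^\top PY$ and $Z_u=w^\top P\varepsilon/|w|$, with $Z_u=0$ if $w=0$. Then $\operatorname{Var}Z_u\le1$ and

$$|\tilde m(u)-m(u)|\le\Omega_u\max(1,|Z_u|/\kappa).$$

We claim that, uniformly in $u$ and in the order,

$$\ln Ee^{\pm\kappa Z_u}\le(1+o(1))\kappa^2/2. \tag{4.6}$$

This is immediate under A.2. Under A.2′, take a maximizing sequence in the definition of $\Omega_u$. Along it, (4.5) forces $P\mathbf m\to\kappa w/|w|$. The row and column sums of the absolute entries of $P$ are bounded, so (4.4) gives $\kappa\max_t|w_t|/|w|\le Cr$. Hence $Z_u=\sum d_te_t$, with $\sum d_t^2\le1$ and $\kappa\max|d_t|\le Cr\to0$. Expanding the cumulant generating function of $e_t$ at zero proves (4.6).

Use these estimates at the points $u_j=jh/\ln^2n$ of $[0,1+\eta/2]$. Their number $J$ satisfies $\ln J\sim\kappa^2/2$. By Jensen's inequality and (4.6),

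$$E\max\big(1,\max_j|Z_{u_j}|/\kappa\big)\le\kappa^{-2}\ln\big(e^{\kappa^2}+2Je^{(1+o(1))\kappa^2/2}\big)\to1 .$$

For $x\in[u_j,u_{j+1})\cap A$, let $\hat m(x)$ be the value at $x$ of the polynomial interpolating $\tilde m$ at $u_j,u_{j+l},\dots,u_{j+pl}$, where $l=\lceil\ln n\rceil$. The absolute values of the Lagrange weights at $x$ sum to $1+O(1/l)$. The interpolation error for $m$ itself is $O(L(h/\ln n)^\beta)=o(r)$. Therefore

$$\|\hat m-m\|_A\le(1+o(1))\,\Omega(\mathbf x)\max\big(1,\max_j|Z_{u_j}|/\kappa\big)+o(r), \tag{4.7}$$

and the result follows by taking expectations. ∎

### PROOF OF PROPOSITION 2.

We may suppose that $g(0)>0$. The prior consists of bumps with random signs, as in (3). Their positions are also random, so that no design can favor them.

Put $\|y\|_*^2=y^\top T_n(s)^{-1}y$. The inequality $2\operatorname{Re}(\hat y\bar{\hat w})-s|\hat w|^2\le c|\hat y|^2$ between Fourier transforms, integrated and maximized over $w\in\mathbb R^n$, gives $T_n(s)^{-1}\le T_n(c)$. For $\mathbf b(u)=(rg((x_t-u)/h))_{t\le n}$, (4.1) then yields

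$$\int\|\mathbf b(u)\|_*^2\,du\le nhr^2Q_{\mathbf x/h}(g)=\kappa^2Q_{\mathbf x/h}(g). \tag{4.8}$$

*The prior.* Choose $T$ such that $g$ vanishes outside $[-T,T]$ and $2\sup|g^{(p)}|\le T^\gamma$. Choose $B>4T$ with $(1-\delta)/(1-4T/B)<1-\delta/2$. Place $M=\lfloor1/(Bh)\rfloor$ adjacent cells of length $Bh$ in $A$.

Let $U_j$ be uniform on the part of the $j$th cell at distance at least $2Th$ from its ends, and let $\sigma_j$ be a fair sign. All these variables are independent of each other, of the design and of the errors. Put

$$m=\sum_j\sigma_j\,rg((\cdot-U_j)/h).$$

The supports are at least $2Th$ apart, so $m\in H(\beta,L)$.

*Many bumps carry little information.* Write $\mathbf b_j=\mathbf b(U_j)$, and call $j$ *good* if $\|\mathbf b_j\|_*^2\le(1-\delta/4)\kappa^2$. Condition on a design with $Q_{\mathbf x/h}(g)\le1-\delta$. For large $n$, (4.8) gives

$$M^{-1}\sum_jE\|\mathbf b_j\|_*^2\le(1-\delta/2)\kappa^2.$$

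By Markov's inequality, the expected number of good indices is at least $\delta M/4$. By independence, there are at least $\delta M/8$ of them with probability tending to one. Condition now also on such $U_j$ and on the signs.

*Many signs are in doubt.* Fix an integer $K$. We show that, with probability tending to one, there are $K$ indices $j$ such that reversing $\sigma_j$ does not decrease the likelihood. Any index with $\mathbf b_j=0$ has this property. We may therefore suppose that there are fewer than $K$ such indices, and discard them.

For the other good indices, put $W_j=-\sigma_j\mathbf b_j^\top T_n(s)^{-1}\varepsilon/\|\mathbf b_j\|_*$. These variables are standard normal. Reversing $\sigma_j$ changes the log-likelihood by

$$2\|\mathbf b_j\|_*\big(W_j-\|\mathbf b_j\|_*\big). \tag{4.9}$$

The vectors $\mathbf b_j$ have disjoint supports, so the correlation matrix of the $W_j$ has operator norm at most $\max s/\min s$. Each row therefore has a bounded number of entries larger than $\delta/8$ in absolute value. A greedy selection gives $K$ disjoint groups, each of size of order $M$, within which all correlations are at most $\delta/8$.

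By Slepian's inequality, the maximum of $W_j$ over a group is stochastically at least

$$\sqrt{1-\delta/8}\,\max_j\zeta_j+\sqrt{\delta/8}\,\zeta_0,$$

where the $\zeta_j$ are independent standard normal variables. Since $2\ln M\sim\kappa^2$, this exceeds $\sqrt{1-\delta/4}\,\kappa$ with probability tending to one. Each group then contains an index for which (4.9) is nonnegative.

*Conclusion.* With probability tending to one, the posterior probability of the true sign vector, given $(\mathbf x,U,Y)$, is at most $1/(K+1)$. Any rule therefore identifies that vector with probability at most $1/(K+1)+o(1)$, and $K$ is arbitrary. Apply this to the signs of $\hat m(U_j)$. One wrong sign implies $\|\hat m-m\|_A\ge rg(0)$. ∎

### PROOF OF THEOREM 1.

Since $Q_{\mathbf x/h}\le\Gamma$ for every design, Proposition 2 and (4.3) give the lower bound in (a). It remains to prove (b).

For a filter $a$ and a pattern $z\in\mathbb R^N$ with $N>q$, define

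$$Q_{a,z}(g)=\frac1N\sum_{t=q+1}^N\int\Big(\sum_{k=0}^qa_kg(u+z_{t-k})\Big)^2du .$$

This functional is convex and lower semicontinuous.

Given a sequence of orders, call $g$ a *local limit* if, along a subsequence, it is the locally uniform limit of $g_n=m_n(u_n+h\,\cdot)/r$, where

$$u_n\in[0,1+\eta/2],\qquad m_n\in H(\beta,L),\qquad |P\mathbf m_n|\le\kappa.$$

**LEMMA 2.** Fix a filter and a sequence of orders. Every local limit belongs to $\mathcal H$ and satisfies $\|g\|^2\le\max s_a$. Some local limit has $g(0)=\limsup\Omega(\mathbf x)/r$. For the dithered orders with a fixed pattern $z$, every local limit satisfies $Q_{a,z}(g)\le1$.

*Proof.* The first two statements follow from (4.4), the Arzelà–Ascoli theorem and convergence of Riemann sums, because $h=o(\eta)$.

For the third, put $y_b=(\xi_{bN}-u_n)/h$. In $|P\mathbf m_n|^2$, keep only the rows $bN+t$ with $q<t\le N$ and $|y_b|\le R$. By (2.1),

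$$1\ge\frac1{nh}\sum_{|y_b|\le R}\ \sum_{t=q+1}^N\Big(\sum_ka_kg_n\big(y_b+z_{t-k}+o(1)\big)\Big)^2 .$$

The $y_b$ have spacing $N\Delta/h\sim N/(nh)$. Let $n\to\infty$ and then $R\to\infty$. ∎

If $a$ is a $\delta$-filter, then

$$\sup_zQ_{a,z}(g)\ge(1-\delta)\Gamma(g). \tag{4.10}$$

Indeed, extend $\mathbf g_u$ by zero. Its full convolution with $a$ has squared norm $\mathbf g_u^\top T_N(1/s_a)\mathbf g_u\ge(1-\delta)\mathbf g_u^\top T_N(c)\mathbf g_u$. The definition of $Q_{a,z}$ omits $2q$ terms of this norm, each with integral at most $(\sum|a_k|)^2\|g\|^2$. Since $N$ can be taken arbitrarily large, (4.10) follows.

We now need one pattern that works for all bumps at once. This is a minimax argument in the manner of Fan (21). Fix $\lambda>D(\Gamma)$, choose $\delta$ with $(1-\delta)(\lambda/D(\Gamma))^{1/\tau}>1$, and take a $\delta$-filter $a$. The set

$$\mathcal K=\{g\in\mathcal H:g(0)\ge\lambda,\ \|g\|^2\le\max s_a\}$$

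is convex and compact. If it is empty, any pattern will do below.

Otherwise, by (4.2) and (4.10), every $g\in\mathcal K$ has a pattern with $Q_{a,z}(g)>1$. Compactness and lower semicontinuity give patterns $z^1,\dots,z^l$ and $\mu>1$ such that $\max_iQ_{a,z^i}\ge\mu$ on $\mathcal K$. Hence the convex set

$$\{y\in\mathbb R^l:\text{for some }g\in\mathcal K,\ y_i\ge Q_{a,z^i}(g)\text{ for all }i\}$$

does not meet the open orthant $\{y:\max_i y_i<\mu\}$. Separating them gives a probability vector $(\pi_i)$ with $\sum\pi_iQ_{a,z^i}\ge\mu$ on $\mathcal K$. These functionals are bounded on $\mathcal K$, so the $\pi_i$ can be made rational while the sum stays above one.

Concatenate copies of the $z^i$ so that $z^i$ fills a fraction $\pi_i$ of the total length, and call the result $z$. The terms of $Q_{a,z}$ that cross a junction are nonnegative. Therefore

$$Q_{a,z}\ge\sum_i\pi_iQ_{a,z^i}>1\quad\text{on }\mathcal K.$$

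By Lemma 2, the dithered orders with pattern $z$ have no local limit in $\mathcal K$. Thus $\limsup\Omega(\mathbf x)/r\le\lambda$.

Apply Proposition 1 and let $\lambda$ decrease to $D(\Gamma)$ slowly enough with $n$, so that (4.6) and (4.7) are retained. This proves the risk bound in (b), and completes (a).

Finally, (4.6) gives $\Pr(\max_j|Z_{u_j}|>K\kappa)\le2Je^{-(K-1)\kappa^2}$ for large $n$. This is summable for large $K$. The almost sure statement follows from (4.7) and the Borel–Cantelli lemma, whatever the joint law of the samples for different $n$. ∎

### PROOF OF PROPOSITION 3.

*Lower bounds.* Let $g\in\mathcal H$ have compact support, and let $\bar c$ be an even trigonometric polynomial with $c\le\bar c\le c+\delta$. By (4.1), replacing $c$ with $\bar c$ increases $Q_z(g)$.

For the increasing order, $R_g(k\Delta/h)\to\|g\|^2$ for each $k$. Hence $\limsup Q_{\mathbf x/h}(g)\le(c(0)+\delta)\|g\|^2$.

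For the random order, $E|R_g((x_t-x_{t'})/h)|=O(h)$ when $t\ne t'$. Hence $Q_{\mathbf x/h}(g)\le(c_0+\delta)\|g\|^2+o_P(1)$.

Proposition 2 and (4.3) give both lower bounds.

*Upper bound for the increasing order.* This is the dithered order with $z=0\in\mathbb R^N$, for any $N$. For a $\delta$-filter, $Q_{a,0}(g)\ge(1-q/N)(1-\delta)c(0)\|g\|^2$. Apply Lemma 2 and Proposition 1, and let $N\to\infty$ and $\delta\to0$.

*Upper bound for the random order.* Fix a $\delta$-filter and put $j=\lceil nh/\ln n\rceil$. For $1\le k\le q$, divide the pairs $(t,t+k)$ into two families of disjoint pairs. Given intervals $I,I'$ of length $h$, the probability that $j$ pairs of one family have $(x_t,x_{t+k})\in I\times I'$ is at most

$$\binom nj(Ch)^{2j}\le(Ch\ln n)^j.$$

Take a union bound over $O(h^{-2})$ pairs of intervals. With probability tending to one,

$$\#\{t:x_t\in I,\ x_{t+k}\in I'\}\le Cj=o(nh) \tag{4.11}$$

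for all $0<|k|\le q$ and all intervals of length at most $h$. The other permutations are harmless, because $\Omega(\mathbf x)\le Cr$ always.

Consider a local limit $g$ along orders satisfying (4.11). Let $W=\{t:|x_t-u_n|\le Rh\}$, and split $\mathbf m_n$ into its parts on $W$ and off $W$. Expand the rows $t>q$ of $|P\mathbf m_n|^2$, drop the square of the second part, and use $|m_n(x_t)|\le Cr$. This gives

$$\kappa^2\ge\Big(\sum_ka_k^2\Big)\sum_{t\in W}m_n(x_t)^2-Cr^2-Cr\sum_{0<|k|\le q}\ \sum_{t\in W}|m_n(x_{t+k})|, \tag{4.12}$$

where indices outside $\{1,\dots,n\}$ are omitted.

To bound the last sum, partition $[\xi_1,\xi_n]$ into intervals $I$ with lengths between $\vartheta h$ and $2\vartheta h$, where $\vartheta<1/2$ is fixed. Let $n_I=\#\{t\in W:x_{t+k}\in I\}$. Then $\sum n_I=O(nh)$ and, by (4.11), $\max n_I=o(nh)$. By (4.4), $\sum\nu_I^2\le Cr^2/\vartheta$. Lemma 1(a) and the Cauchy–Schwarz inequality give

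$$\sum_{t\in W}|m_n(x_{t+k})|\le C\sum_In_I(\nu_I+r\vartheta^\beta)\le nhr\,\big(o(1)+C\vartheta^\beta\big),$$

with $C$ independent of $\vartheta$.

Divide (4.12) by $\kappa^2=nhr^2$, and let $n\to\infty$, $\vartheta\to0$ and $R\to\infty$ in this order. Since $\sum a_k^2\ge(1-\delta)c_0$, we obtain $(1-\delta)c_0\|g\|^2\le1$. Lemma 2 and Proposition 1 complete the proof. ∎

### PROOF OF THEOREM 2.

The lower bound follows from $\Gamma\le\|\cdot\|^2/\min s$.

Let $(z_t)$ have period $B$. Expand $t\mapsto g(u+z_t)$ in its finite Fourier series and let $N\to\infty$ in (4.1). The limit is immediate when $c$ is a trigonometric polynomial, and follows in general by uniform approximation. It gives

$$\Gamma(g)\ge\sum_{j=0}^{B-1}c(2\pi j/B)E_j,\qquad E_j=\int\Big|\frac1B\sum_{t=1}^Bg(u+z_t)e^{-2\pi ijt/B}\Big|^2du, \tag{4.13}$$

where $\sum_jE_j=\|g\|^2$ by Parseval's identity.

Take $B$ to be a power of $3$, and $0<j<B$ not divisible by $3$. For $l=0,1,2$, put $z_t=ld$ when the residue of $jt$ modulo $B$ lies in $[lB/3,(l+1)B/3)$. As $d\to\infty$, the three translates of $g$ become orthogonal, and

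$$E_j=E_{B-j}\ \longrightarrow\ 3\Big(\frac{\sin(\pi/3)}{B\sin(\pi/B)}\Big)^2\|g\|^2\ \ge\ \frac9{4\pi^2}\|g\|^2 .$$

These frequencies $2\pi j/B$ are dense, so $\Gamma\ge(9/(2\pi^2))(\max c)\|\cdot\|^2$. Now apply (4.2). ∎

### PROOF OF PROPOSITION 4.

If $\beta\le1$, then $\varphi\ge0$ and so $R_\varphi\ge0$. Let $\beta>1$.

We have $g(0)\le D_\beta\|g\|^{2\tau}$ on $\mathcal H$, with equality for the dilations of $\varphi$. Some dilation therefore maximizes $g(0)-\|g\|^2/2$ over $\mathcal H$. Replace $\varphi$ by that dilation, which does not affect the claim. Let $T$ be the right endpoint of its support. The first order condition is

$$f(0)-\int\varphi f\le\varphi(0)-\int\varphi^2,\qquad f\in\mathcal H. \tag{4.14}$$

It extends to all $f\in H(\beta,1)$. To see this, continue $f^{(p)}$ by constants outside $[-T,T]$ and apply Lemma 1(b).

Adding arbitrary polynomials of degree at most $p$ to $f$ shows that $\int\varphi=1$ and $\int u^k\varphi(u)\,du=0$ for $1\le k\le p$. If $\beta>2$, it follows that $\int u^2R_\varphi(u)\,du=0$. Since $R_\varphi$ is continuous and $R_\varphi(0)>0$, it takes a negative value.

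Suppose now that $1<\beta\le2$, so that $\gamma=\beta-1$. Let $G$ be the odd function with $G(u)=\int_u^T\varphi$ for $u>0$. Then $\int\varphi\,(f-f(0))=\int Gf'$, and (4.14) says that

$$\varphi'\ \text{minimizes}\ \int G\zeta\ \text{over}\ \zeta\in H(\gamma,1). \tag{4.15}$$

Call $t\in(0,T)$ a *cut point* if $\varphi'$ also minimizes $\int_t^TG\zeta$ over this class. Adding constants to $\zeta$ shows that $\int_t^TG=0$ at a cut point.

*Step 1: the tails at two cut points are similar.* Let $t$ be a cut point. Suppose that $f$ is square integrable on $[t,\infty)$, that $f'$ has $\gamma$-Hölder constant at most one there, and that $f(t)=\varphi(t)$. Then

$$\int_t^\infty\varphi\,(f-\varphi)=\int_t^TG\,(f'-\varphi')\ge0 .$$

So $\varphi$ is the unique minimizer of $\int_t^\infty f^2$ among these functions. In particular $\varphi(t)\neq0$, since otherwise $\varphi$ would vanish on $[t,\infty)$.

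The minimization problems with different nonzero initial values are transformed into each other by translation, dilation and change of sign. Hence, if $t<t'$ are cut points, there is $\mu>0$ such that

$$\varphi(t'+\mu y)=\pm\mu^\beta\varphi(t+y),\qquad y\ge0, \tag{4.16}$$

with a fixed sign. Comparing supports gives $\mu=(T-t')/(T-t)<1$.

*Step 2: there are cut points $t<t'$ with*

$$|\varphi'(t')-\varphi'(t)|=(t'-t)^\gamma. \tag{4.17}$$

First let $\gamma=1$, and put $F(u)=\int_u^TG$ on $[-T,T]$. Then $\int G\zeta=\int F\zeta'$. By (4.15), $\varphi''=-\operatorname{sign}F$ almost everywhere on $\{F\ne0\}$, and every zero of $F$ in $(0,T)$ is a cut point.

On $(0,T)$ we have $F''=\varphi$, and $F$, $F'$, $\varphi$, $\varphi'$ all vanish at $T$. If $F$ had a constant nonzero sign just to the left of $T$, four integrations of $\varphi''=-\operatorname{sign}F$ would give it the opposite sign. Nor does $F$ vanish identically near $T$. So $\{F\ne0\}$ has a component $(t,t')$ with $0<t<t'<T$, and its endpoints satisfy (4.17).

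Now let $\gamma<1$. We use the Kantorovich–Rubinstein theorem (22, Theorem 1.14). For two measures of equal finite mass on a compact metric space, it states that the least transport cost is attained and equals the largest difference between their integrals of a 1-Lipschitz function.

Apply it to the measures with densities $G_+$ and $G_-$ on $[-T,T]$, with the metric $|x-y|^\gamma$. By (4.15), there is a coupling $\Pi$ of these measures whose support $S$ satisfies

$$\varphi'(y)-\varphi'(x)=|x-y|^\gamma,\qquad(x,y)\in S.$$

The marginals are mutually singular, so $\Pi$ gives no mass to the diagonal. If $(x,y)\in S$ and $x\ne y$, call the open interval between $x$ and $y$ an *arc*.

Two arcs are either nested or disjoint. Otherwise they are $(y_1,y_3)$ and $(y_2,y_4)$ with $y_1<y_2<y_3<y_4$. If the increments of $\varphi'$ over them have the same sign, adding them gives

$$(y_3-y_1)^\gamma+(y_4-y_2)^\gamma\le(y_4-y_1)^\gamma+(y_3-y_2)^\gamma,$$

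which contradicts strict concavity. If they have opposite signs, subtracting them bounds the same left side by $(y_2-y_1)^\gamma+(y_4-y_3)^\gamma$, which is also impossible.

Since $S$ is compact, every arc lies in a maximal arc. The endpoints of a maximal arc lie in no arc.

Any $t\in(0,T)$ that lies in no arc is a cut point. Indeed, the restriction of $\Pi$ to $(t,T]^2$ then couples the restrictions of $G_+$ and $G_-$ to $(t,T]$. For $\zeta\in H(\gamma,1)$, this gives

$$\int_t^TG\zeta\ge-\int_{(t,T]^2}|x-y|^\gamma\,d\Pi=\int_t^TG\varphi'.$$

No arc ends at $T$. To see this, suppose that $(T,y)\in S$ with $y<T$, so that $T$ belongs to the support of $G_+$. Then $\varphi'(y)=(T-y)^\gamma$, and

$$\varphi'(u)\ge(T-y)^\gamma-(u-y)^\gamma>0,\qquad y<u<T.$$

Thus $\varphi$ and $G$ are negative just to the left of $T$, a contradiction. The case $(x,T)\in S$ is the same with the signs reversed.

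On the other hand, $G$ does not vanish identically near $T$, so arcs have endpoints arbitrarily close to $T$. There are therefore infinitely many maximal arcs with right endpoint in $(0,T)$. They are disjoint, so at most one has a nonpositive left endpoint. The endpoints of any other one are cut points satisfying (4.17).

*Step 3: for these cut points, the sign in (4.16) is negative.* Otherwise $\varphi'(t')=\mu^\gamma\varphi'(t)$. Since $\varphi'(T)=0$, (4.17) gives

$$(1-\mu)^\gamma(T-t)^\gamma=(1-\mu^\gamma)|\varphi'(t)|\le(1-\mu^\gamma)(T-t)^\gamma .$$

This is false for $\gamma<1$. For $\gamma=1$ it forces $|\varphi'(t)|=T-t$. Then $\varphi'$ is linear on $[t,T]$ and $G$ has a constant sign on $(t,T)$, contrary to $\int_t^TG=0$.

*Step 4: $R_\varphi$ takes a negative value.* Put $\Phi(y)=\varphi(T-y)$ for $0\le y\le T-t$. By Step 3, $\Phi(\mu y)=-\mu^\beta\Phi(y)$. Extend $\Phi$ to $[0,\infty)$ by this relation.

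The extension is continuous, has polynomial growth and is not identically zero. Its Laplace transform satisfies $\Lambda(\lambda/\mu)=-\mu^{\beta+1}\Lambda(\lambda)$, and so vanishes at some $\lambda>0$.

The continuous function $V(y)=\int_0^y\Phi(w)\Phi(y-w)\,dw$ has Laplace transform $\Lambda^2$. It is not identically zero, and its transform has a positive zero. Hence $V(y_0)<0$ for some $y_0$. Since $V(\mu y)=\mu^{2\beta+1}V(y)$, we may take $y_0\le T-t$. As $\varphi$ is even, $R_\varphi(2T-y_0)=V(y_0)<0$. ∎

### PROOF OF THEOREM 3.

**LEMMA 3.** If $\Gamma\ge\|\cdot\|^2/v$, then $v_*\le v$, with equality if and only if $\Gamma(\varphi)=\|\varphi\|^2/v$.

*Proof.* The inequality and the sufficiency of the condition follow from (4.2).

If $v_*=v$, a function $g$ attaining $D(\Gamma)$ has $\|g\|^2\le v$ and $g(0)=D_\beta v^\tau$. By uniqueness, it is the dilation of $\varphi$ with $\|g\|^2=v$. Then $\Gamma(g)\le1=\|g\|^2/v$, so equality holds for $g$ and hence for $\varphi$. ∎

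(a) Patterns of length one give $\Gamma\ge c_0\|\cdot\|^2$. In each of the two stated cases, $c_kR_\varphi(d)\le0$ for all $k\neq0$ and all $d$. Hence $\Gamma(\varphi)=c_0\|\varphi\|^2$.

In every other case there are $k\ge1$ and $d$ with $c_kR_\varphi(d)>0$. If some $c_k$ with $k\ge1$ is positive, take $d=0$. If none is, then $\beta>1$ and some $c_k$ is negative, and Proposition 4 provides $d$.

Take $N=k+1$, $z_1=0$ and $z_N=d$. Place the remaining $z_t$ far from these two points and from each other. Then

$$Q_z(\varphi)=c_0\|\varphi\|^2+\frac{2c_kR_\varphi(d)}{k+1}>c_0\|\varphi\|^2.$$

Lemma 3 and Proposition 3 prove (a).

(b) Constant patterns give $\Gamma\ge c(0)\|\cdot\|^2$. If $s(0)=\min s$, Theorem 2 shows that $v_*=s(0)$.

Otherwise, choose $\omega=2\pi j/B\in(0,\pi)$ with $c(\omega)>c(0)$, and put $z_t=\vartheta\cos\omega t$. For $\beta>1/2$, $\varphi$ is absolutely continuous and $\varphi'\in L^2$. Thus $\varphi(\cdot+z_t)=\varphi+z_t\varphi'+o(\vartheta)$ in $L^2$ as $\vartheta\to0$.

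In (4.13), this gives $E_j=E_{B-j}=\vartheta^2\|\varphi'\|^2/4+o(\vartheta^2)$. Every other $E_l$ with $l\ne0$ is $o(\vartheta^2)$. Since $\sum_lE_l=\|\varphi\|^2$,

$$\Gamma(\varphi)\ge c(0)\|\varphi\|^2+\tfrac12\vartheta^2\|\varphi'\|^2\big(c(\omega)-c(0)\big)+o(\vartheta^2).$$

For small $\vartheta$ this exceeds $c(0)\|\varphi\|^2$, and Lemma 3 gives $v_*<s(0)$. ∎

### PROOF OF COROLLARIES 1 AND 2.

For AR(1) errors, $c_0=(1+\rho^2)/\sigma^2$, $c_{\pm1}=-\rho/\sigma^2$ and the other coefficients vanish. The increments $z_{t+1}-z_t$ can be chosen separately in (1.2), which gives the formula for $\Gamma$. The three cases follow from Proposition 3 and Theorems 2 and 3.

For MA(1) errors, $c_k=(-\theta)^{|k|}/(1-\theta^2)$. Put

$$b=\sum_{k\text{ even}}c_k=\frac{1+\theta^2}{(1-\theta^2)^2}.$$

Long patterns $(0,d,0,d,\dots)$ with $d\to\infty$ give $\Gamma\ge b\|\cdot\|^2$. For $\beta\le1$ we have $0\le R_\varphi\le\|\varphi\|^2$, so $\Gamma(\varphi)\le b\|\varphi\|^2$. Lemma 3 gives $v_*=1/b$, and Proposition 3 gives the other two values. ∎

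### PROOF OF THEOREM 4.

Make the first $n_0=\lfloor\sqrt n\rfloor$ runs at $x=0$. After subtraction of their mean, these observations do not depend on $m$. Let $\hat s$ be their Fejér lag window estimate of $s$, with $\lfloor n_0^{1/4}\rfloor$ lags.

For a Gaussian process with bounded spectrum, the sample autocovariances at these lags have mean square error $O(1/n_0)$, uniformly in the lag. Together with Fejér's theorem, this gives $\sup|\hat s-s|\to0$ in probability.

Enumerate the filters $a^i$ with rational coefficients. Their spectra $s_i$ are uniformly dense among the spectra satisfying A.1. Let $\Gamma_i$ be the functional (1.2) for $s_i$.

The filter $a^i$ is a $\delta$-filter for $s_i$ for every $\delta$. The proof of Theorem 1 therefore supplies deterministic orders for the remaining $n-n_0\sim n$ runs with

$$\Omega\le(D(\Gamma_i)+\delta_{i,n})\,r,\qquad \delta_{i,n}\to0\quad(n\to\infty).$$

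Choose $K_n\to\infty$ so slowly that $K_n\le\ln n$ and $\max_{i\le K_n}\delta_{i,n}\to0$. None of these choices involves $s$. Use the order and estimator whose index $\hat\imath\le K_n$ minimizes $\sup|s_i-\hat s|$. Then $s_{\hat\imath}/s\to1$ uniformly, in probability.

Fix $0<\vartheta<1$, and consider the indices $i\le K_n$ for which both $s_i/s$ and $s/s_i$ are at most $1+\vartheta$. With probability tending to one, $\hat\imath$ is among them. For each such index, (4.1) and (4.2) give $D(\Gamma_i)\le(1+\vartheta)^\tau D(\Gamma)$.

For each of these indices, the variables $Z_{u_j}$ in (4.7) are fixed linear functions of the errors, Gaussian with variance at most $1+\vartheta$. There are at most $K_nJ$ of them in all, and $\ln(K_nJ)\sim\kappa^2/2$. By a union bound, they are all at most $(1+\vartheta)\kappa$ in absolute value, with probability tending to one. No independence between the two stages is needed.

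On these events, which do not depend on $m$, (4.7) gives

$$\|\hat m-m\|_A\le\big((1+\vartheta)^{1+\tau}+o(1)\big)\,\psi_n(v_*).$$

Since $\vartheta$ is arbitrary, the theorem follows. ∎
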